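# The Price of Publishing the Stopping Time in Private Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Best-Arm Identification (BAI) strategy can leak data through its recommendation, its stopping time and the arms it pulls. Global Differential Privacy (DP) protects all three together. We ask what the stopping time costs on its own. For Bernoulli rewards, we first determine the exact asymptotic sample complexity when only the recommendation is published, for every instance and every budget $\epsilon$. We then show that also publishing the stopping time is free with two arms, but can be strictly costly with three. The price is a factor of at most $e/(e-1)$. As $\epsilon\to0$, its worst-case value tends to $1/(1-\omega)=1.3859\ldots$, where $\omega e^{\omega}=1/e$. The upper bounds on this price hold even if the observer sees the arms of all other users.

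**Keywords:** differential privacy, best arm identification, fixed confidence, stopping time, joint differential privacy

## 1. Introduction

We consider BAI with fixed confidence. A learner gives one of $K$ arms to each arriving user and observes a reward. It must stop and name the arm of highest mean with error probability at most $\delta$. The rewards are sensitive, so whatever the learner publishes must be differentially private.

**Example 1 (A confidential comparison).** A company compares $K$ treatments and keeps the assignments confidential. It can announce "treatment 3 is best", or "treatment 3 is best, after 4,210 participants". In a sequential experiment, this number depends on the participants' outcomes. The second announcement may therefore need a larger experiment to achieve the same privacy.

Azize, Jourdan, Al Marjani and Basu (2026) define $\epsilon$-global DP for BAI with the arms, the stopping time and the recommendation all public. They prove that the sample complexity is asymptotically at least
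$$\frac1\epsilon\Big(\frac1{\Delta_{\min}}+\sum_{b\text{ suboptimal}}\frac1{\Delta_b}\Big)\log\frac1\delta,\tag{1}$$
where the $\Delta_b$ are the mean gaps. Jourdan and Azize (2025) refine this bound and match it within a factor 8. A remark in the former paper notes that publishing less gives a weaker definition, without quantifying the difference.

Hidden arms are known to help. The closest work is that of Luu (2026) on joint DP (Kearns et al., 2014), where the observer sees every arm except the protected user's. Using amplification by random allocation (see also Feldman and Shenfeld, 2025), Luu finds an $\alpha$-optimal arm from $O(\log(K/\delta)(K/\alpha^2+1/(\epsilon\alpha)))$ users. This is tight up to logarithms of $K$ for constant $\delta$. The sample size there is fixed in advance, so it carries no information. It is also known that the running time of a private algorithm can leak data (Haeberlen et al., 2011). We know of no earlier result on what protecting the stopping time costs in BAI.

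### 1.1 Contributions

We answer two questions.

*A. Exactly how many samples does a private recommendation require?*

*B. How many more are required if the stopping time is published too?*

**Lower bounds.** We derive an explicit characteristic time $T^\star$ for question A (Theorem 2). A public stopping time permits a second change of measure, which moves many arms at once and gives strictly larger lower bounds (Section 4.1).

**Algorithm design.** We build one private test for each competitor of the empirical best arm. *Lazy-Test* makes its recommendation depend on only one of these tests, and uses the others to stop early. *Soft-Test* merges them into a single jointly private test.

**Upper bounds.** Lazy-Test attains $T^\star$ with no multiplicative loss (Theorem 7). Soft-Test is within a factor $e/(e-1)$ of $T^\star$, and its worst-case factor is optimal as $\epsilon\to0$ (Theorem 9).

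### 1.2 Outline

Section 2 defines the privacy models. Sections 3 and 4 treat questions A and B. The longer proofs are in the appendices.

## 2. Privacy Models for Best-Arm Identification

### 2.1 Background: Fixed-Confidence Identification

User $t$ is a row $x_t\in\{0,1\}^K$ of potential rewards, and the rows form an infinite table. At step $t$, a randomised strategy either stops or chooses $a_t$ and observes $r_t=x_{t,a_t}$. We write $\tau$ for the number of pulls and $\hat a$ for the recommendation, with $\hat a=\bot$ if $\tau=\infty$. Under $\mathbb P_z$, for $z\in[0,1]^K$, the entries are independent and $x_{t,a}\sim\mathrm{Ber}(z_a)$.

Let $\mathcal M$ be the set of $\mu\in(0,1)^K$ with a unique best arm. A strategy is *$\delta$-correct* if, for every $\mu\in\mathcal M$, it stops and recommends that arm with probability at least $1-\delta$. We label the best arm of the instance under discussion as arm 1, and put $\Delta_b=\mu_1-\mu_b$ and $\Delta_{\min}=\min_{b\ne1}\Delta_b$.

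Let $\mathrm{kl}$ be the binary relative entropy. For $w$ in the simplex $\Sigma_K$, write $\mathrm{KL}_w(y,z)=\sum_aw_a\mathrm{kl}(y_a,z_a)$. Without privacy, the optimal coefficient of $\log(1/\delta)$ is $T_{\mathrm{KL}}(\mu)$, where
$$T_{\mathrm{KL}}(\mu)^{-1}=\max_{w\in\Sigma_K}\min_{b\ne1}\min_u\{w_1\mathrm{kl}(\mu_1,u)+w_b\mathrm{kl}(\mu_b,u)\}.$$
The maximiser $w^\star$ is unique (Garivier and Kaufmann, 2016).

### 2.2 Problem Statement

**Definition 1.** Consider the following views of an observer who targets user $t$.

| Model $\mathsf m$ | View |
|---|---|
| rec | $\hat a$ |
| stop | $(\hat a,\tau)$ |
| joint | $(\hat a,\tau,(a_s)_{s\ne t})$ |
| global | $(\hat a,\tau,(a_s)_s)$ |

A strategy is *$\epsilon$-DP in model $\mathsf m$* if, for every $t$ and every table, changing row $t$ multiplies the probability of any event of the view by at most $e^\epsilon$.

Let $T_{\mathsf m}(\mu;\epsilon)$ be the infimum of $\limsup_{\delta\to0}\mathbb E_\mu[\tau]/\log(1/\delta)$ over families of $\delta$-correct strategies that are $\epsilon$-DP in model $\mathsf m$. Then $T_{\rm rec}\le T_{\rm stop}\le T_{\rm joint}\le T_{\rm global}$.

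Throughout, we use
$$\kappa=\tanh(\epsilon/2),\qquad \mathrm{RR}(p)=\tfrac12+\kappa\big(p-\tfrac12\big)=\frac{1+(e^\epsilon-1)p}{e^\epsilon+1}.$$
Note that $(1+\kappa)/(1-\kappa)=e^\epsilon$. Randomised Response (Warner, 1965) replaces a reward $r$ by a $\mathrm{Ber}(\mathrm{RR}(r))$ bit. A user whose reward is used only through this bit is protected in all four models.

## 3. Best-Arm Identification with a Private Recommendation

*How many samples are needed when only $\hat a$ is published?* The answer uses the transportation cost
$$W_b(\mu,w)=\inf_{z_1,z_b\in(0,1)}\Big\{w_1\mathrm{kl}(\mu_1,z_1)+w_b\mathrm{kl}(\mu_b,z_b)+\log\big(1+\kappa(z_1-z_b)_+\big)\Big\}\tag{2}$$
and the characteristic time
$$T^\star(\mu;\epsilon)^{-1}=\max_{w\in\Sigma_K}\min_{b\ne1}W_b(\mu,w).$$
The maximum exists because an infimum of affine functions is upper semicontinuous. The privacy term in (2) does not involve the allocation: every user contributes to it, whichever arm she receives.

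### 3.1 Lower Bound on the Expected Sample Complexity

**Theorem 2.** *Every family of $\delta$-correct strategies that are $\epsilon$-DP in the rec model satisfies, for all $\mu\in\mathcal M$,*
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\ge T^\star(\mu;\epsilon).$$

We use a change of measure in the spirit of Karwa and Vadhan (2018). Bandit feedback makes it sharper, because the probability of an event is affine in each row. Put $E_n=\{\tau\le n,\ \hat a=1\}$ and
$$D(z,\lambda)=\log\max_a\max\Big\{\frac{\mathrm{RR}(z_a)}{\mathrm{RR}(\lambda_a)},\frac{\mathrm{RR}(1-z_a)}{\mathrm{RR}(1-\lambda_a)}\Big\},\qquad G(z)=\min_{b\ne1}\log\big(1+\kappa(z_1-z_b)_+\big).$$

**Lemma 3 (Change of measure).** *Consider a $\delta$-correct strategy and $z\in(0,1)^K$.*

1. *If the strategy is $\epsilon$-DP in the rec model, then $\mathbb P_z(E_n)\le\delta e^{nG(z)}$.*
2. *If it is $\epsilon$-DP in the stop model, then also $\mathbb P_\mu(E_n)\le e^{nD(\mu,z)}\mathbb P_z(E_n)$.*

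All our lower bounds come from the next lemma. Both lemmas are proved in Appendix A.

**Lemma 4.** *Let $R>0$. Suppose a family of $\delta$-correct $\epsilon$-DP strategies has $\liminf_{\delta\to0}\mathbb E_\mu[\tau]/\log(1/\delta)<1/R$. In the rec model let $z=\mu$. In the stop model let $z\in(0,1)^K$ be arbitrary. Then there are $q\ge0$, $w\in\Sigma_K$ and $y\in[0,1]^K$ such that $\Psi=q+\mathrm{KL}_w(y,\cdot)$ satisfies*
$$\Psi(z)\le D(\mu,z)\qquad\text{and}\qquad\Psi\ge R-G\ \text{ on }(0,1)^K.$$

*Proof of Theorem 2.* Take $R$ as in Lemma 4. Since $D(\mu,\mu)=0$, we have $q=0$, and $y_a=\mu_a$ whenever $w_a>0$. Hence $R\le\mathrm{KL}_w(\mu,z')+G(z')$ for all $z'$. Varying only coordinates $1$ and $b$ gives $R\le W_b(\mu,w)$ for every $b\ne1$. So $R\le1/T^\star$. ∎

### 3.2 Private Pairwise Tests

Fix $w\in\Sigma_K$ with positive entries. For $f:[K]\times\{0,1\}\to(0,\infty)$, let $\bar f(x)=\sum_aw_af(a,x_a)$. Write $\mathbb E_{\mu,w}$ for expectation under $a\sim w$ and $r\sim\mathrm{Ber}(\mu_a)$. We look for functions satisfying
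$$\bar f(x)=1+\kappa_b(x_1-x_b)\quad\text{for all rows }x,\text{ for some }\kappa_b\in[0,\kappa].\tag{3}$$

Fix $b\ne1$. For $\theta\ge0$, define $z_1\in(0,\mu_1]$ and $z_b\in[\mu_b,1)$ by
$$w_1\frac{\mu_1-z_1}{z_1(1-z_1)}=w_b\frac{z_b-\mu_b}{z_b(1-z_b)}=\theta.$$
Both are continuous in $\theta$, with $z_1$ decreasing and $z_b$ increasing. Let $\theta_b\in(0,\kappa]$ be the first $\theta$ at which $z_1=z_b$ or $\theta(1+\kappa(z_1-z_b))=\kappa$. At that value, set
$$c_b=1+\kappa(z_1-z_b),\qquad\kappa_b=c_b\theta_b\le\kappa.$$
In both cases $c_b-1=\kappa_b(z_1-z_b)$.

For $a\in\{1,b\}$, let $h_b(a,\cdot)$ be the likelihood ratio of $\mathrm{Ber}(\mu_a)$ to $\mathrm{Ber}(z_a)$. On the other arms let $h_b=1$. Finally, put $f_b=c_bh_b$.

**Lemma 5 (Duality).** *Every positive $f$ satisfying (3) has $\mathbb E_{\mu',w}\log f\le W_b(\mu',w)$ for all $\mu'\in(0,1)^K$. The function $f_b$ satisfies (3), and $\mathbb E_{\mu,w}\log f_b=W_b(\mu,w)>0$.*

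*Proof.* Let $z$ agree with $\mu'$ outside $\{1,b\}$. Jensen's inequality gives
$$\mathbb E_{\mu',w}\log f\le\mathrm{KL}_w(\mu',z)+\log\mathbb E_{z,w}f=\mathrm{KL}_w(\mu',z)+\log(1+\kappa_b(z_1-z_b)),$$
which proves the first claim.

For the $z$ constructed above, $\bar h_b(x)=1+\theta_b(x_1-z_1)-\theta_b(x_b-z_b)$. Multiplying by $c_b$ gives (3). Moreover, $\mathbb E_{\mu,w}\log f_b$ equals the objective of (2) at this $z$. It is therefore at least $W_b(\mu,w)$, and it is positive because $z_1\ne\mu_1$. ∎

Since $W_b=0$ when $w_1w_b=0$, every optimal allocation has positive entries.

We next turn these functions into private bits by thresholding a noisy log-likelihood ratio, as is done with private e-values (Csillag and Mesquita, 2025; Jacobsen et al., 2026). Here $\log f_b$ may vary by much more than $\epsilon$. Privacy comes from averaging over the hidden arm, as in Luu (2026, Lemma 5).

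Let $x^+=(1,0,\dots,0)$ and $x^-=(0,1,\dots,1)$. Call a positive function $H$ *$\epsilon_0$-safe* if
$$H(a,x^-_a)\le1\le H(a,x_a^+)\ \text{ for all }a,\qquad\text{and}\qquad\bar H(x^+)\le e^{\epsilon_0}\bar H(x^-).$$
By (3), $h_b$ is $\epsilon$-safe. Given $V>0$, put $\gamma=\epsilon/(2V)$ and
$$\phi(s)=\frac{\gamma e^s}{1+\gamma}\ \text{ for }s\le0,\qquad\phi(s)=1-\frac{e^{-\gamma s}}{1+\gamma}\ \text{ for }s\ge0.$$
This function is increasing and satisfies $\phi(s)\le e^s$. Differentiation shows that $\log\phi$ is 1-Lipschitz and $\log(1-\phi)$ is $\gamma$-Lipschitz.

**Lemma 6 (One private bit).** *Let $\epsilon_0\le\epsilon$ and let $H$ be $\epsilon_0$-safe. Suppose $|\xi|\le V$ and $\xi-\log H$ takes values in an interval of length $\epsilon-\epsilon_0$. Draw a hidden arm $a\sim w$ and output a $\mathrm{Ber}(\phi(s+\xi(a,x_a)))$ bit. For every $s\in\mathbb R$, this bit is $\epsilon$-DP in the row $x$.*

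*Proof.* For the output 0, the likelihood ratio is at most $e^{2\gamma V}=e^\epsilon$.

For the output 1, let $s_0$ be the right end of the interval. The ratio $\phi(s+s_0+\log H)/\phi(s+s_0)$ lies between 1 and $H$. Therefore
$$e^{-(\epsilon-\epsilon_0)}H(a,x_a^-)\le\frac{\phi(s+\xi(a,x_a))}{\phi(s+s_0)}\le H(a,x_a^+).$$
Average over $a\sim w$ and use safety. ∎

### 3.3 A Lazy Approach: the Lazy-Test Algorithm

Each of the $K-1$ tests is private, but their conjunction need not be. The algorithm therefore lets fresh users select the one test that decides the recommendation. When all tests pass, this selection cannot affect the answer and is skipped.

**Algorithm 1 (Lazy-Test).** Let $L=\log(8/\delta)$. Steps 1, 4 and 5 see rewards only through Randomised Response.

1. *Pilot.* Pull each arm $m=\lceil\sqrt L\rceil$ times. Let $\hat\mu$ be the debiased empirical means, clipped to $[\frac1{m+2},1-\frac1{m+2}]$. If $\hat\mu\notin\mathcal M$ or $T^\star(\hat\mu;\epsilon)>L$, go to Step 5. Otherwise, label the best arm of $\hat\mu$ as 1 and call it the leader. Compute an optimal $w$ and the functions $f_b$ for $\hat\mu$. Set $V=\max_{b,a,r}|\log f_b(a,r)|$.
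2. *Batch.* Give independent arms $a_t\sim w$ to $n=\lceil T^\star(\hat\mu;\epsilon)(L+L^{9/10})\rceil$ users, and compute $S_b=\sum_t\log f_b(a_t,r_t)$. Draw $U$ uniformly from $[0,1]$. Test $b$ *passes* if $U\le\phi(S_b-L)$.
3. *Shortcut.* If all tests pass, stop and recommend the leader.
4. *Challenger.* Pull each arm $b\ne1$ another $\lceil2n^2\kappa^{-2}\log(8K/\delta)\rceil$ times. Let $C$ be the arm with the highest empirical mean in this step. If test $C$ passed, stop and recommend the leader.
5. *Backup.* Pull every arm once per round. At round $k$, stop and recommend an arm if its empirical mean in this step exceeds all others by more than $\sqrt{2\log(16Kk^2/\delta)/k}$.

**Theorem 7.** *Lazy-Test is $\delta$-correct and $\epsilon$-DP in the rec model. For every $\mu\in\mathcal M$,*
$$\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}=T^\star(\mu;\epsilon).$$
*Hence $T_{\rm rec}=T^\star$.*

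*Proof.* Consider the version without Step 3. Step 4 has finite length, so on every table the two versions give the same recommendation when run with the same randomness.

The version without Step 3 is jointly private. Users outside the batch are protected by Randomised Response. For a batch user, condition on the pilot, on the other batch users' arms and on Step 4. The rest of the view depends on her row only through the result of test $C$. Lemma 6 applies with $\xi=\log f_C$, $H=h_C$ and $\epsilon_0=\epsilon$.

Appendix B proves correctness and the upper bound. The lower bound is Theorem 2. ∎

*Two privacy regimes.* The exact formula locates the budget at which privacy becomes free.

**Corollary 8.** *Let $m_b=(w_1^\star\mu_1+w_b^\star\mu_b)/(w_1^\star+w_b^\star)$. Then $T^\star(\mu;\epsilon)=T_{\mathrm{KL}}(\mu)$ if and only if*
$$\tanh(\epsilon/2)\ge\max_{b\ne1}\theta_b^\star,\qquad\text{where }\ \theta_b^\star=\frac{\Delta_b}{(1/w_1^\star+1/w_b^\star)\,m_b(1-m_b)}.$$
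*In the high-privacy regime, $\epsilon\,T^\star(\mu;\epsilon)\to2/\Delta_{\min}$ as $\epsilon\to0$.*

*Proof.* Each $W_b$ is at most its non-private counterpart, so equality can hold only through the allocation $w^\star$. There, the non-private minimiser is $z_1=z_b=m_b$.

If $\theta_b^\star\le\kappa$, the likelihood ratio against this point satisfies (3) with $\kappa_b=\theta_b^\star$. By Lemma 5 the private and non-private costs then agree. If $\theta_b^\star>\kappa$, increasing $z_1$ changes the objective of (2) at rate $\kappa-\theta_b^\star<0$. The private cost is then strictly smaller. All the non-private costs equal $1/T_{\mathrm{KL}}$ at $w^\star$ (Garivier and Kaufmann, 2016), which proves the equivalence.

For the limit, $z=\mu$ gives $W_b\le\kappa\Delta_b$. Under uniform $w$, the $z$ of Section 3.2 tends to $\mu$ because $\theta_b\le\kappa\to0$. Hence $W_b\ge\log c_b\sim\kappa\Delta_b$, and $\kappa\sim\epsilon/2$. ∎

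## 4. Best-Arm Identification with a Published Stopping Time

*Can $T^\star$ still be attained when $\tau$ is published?* The stopping time of Lazy-Test reveals whether all tests passed. The next theorem shows that no strategy can avoid a loss in general. Let $\omega=0.2784\ldots$ solve $\log(1/\omega)=1+\omega$.

**Theorem 9.**

**(a)** *For all $K$, $\mu$ and $\epsilon$, we have $T^\star\le T_{\rm stop}\le T_{\rm joint}\le\frac e{e-1}T^\star$.*

**(b)** *If $K=2$, then $T_{\rm stop}=T_{\rm joint}=T^\star$. If $K=3$ and $\epsilon<\log3$, then $T_{\rm stop}>T^\star$ at $\mu=(1-\eta,\eta,\eta)$ for all small $\eta>0$.*

**(c)** *The worst-case price satisfies*
$$\lim_{\epsilon\to0}\ \sup_{K,\mu}\frac{T_{\rm stop}(\mu;\epsilon)}{T^\star(\mu;\epsilon)}=\lim_{\epsilon\to0}\ \sup_{K,\mu}\frac{T_{\rm joint}(\mu;\epsilon)}{T^\star(\mu;\epsilon)}=\frac1{1-\omega}=1.3859\ldots$$

**(d)** *For each fixed $\mu$, we have $\epsilon\,T_{\rm joint}(\mu;\epsilon)\to2/\Delta_{\min}$ as $\epsilon\to0$.*

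### 4.1 Lower Bounds on the Expected Sample Complexity

In the stop model, Lemma 4 may be applied at any $z$. We use privacy to move all suboptimal arms together towards the best arm. The strategy must then divide its samples among them.

*Proof of the strict inequality in (b).* Here $\kappa<1/2$. Let $R_0=\log(1+\kappa)$ and take $w$ uniform. The function equal to $1-2\kappa$ at $(1,0)$ and $(b,1)$, and to $1+\kappa$ elsewhere, satisfies (3). Lemma 5 gives $\liminf_{\eta\to0}1/T^\star\ge R_0$.

It suffices to show that $\limsup_{\eta\to0}1/T_{\rm stop}<R_0$. Suppose not. Apply Lemma 4 at $z=(\frac34,\frac14,\frac14)$ along a sequence with $\eta\to0$ and $R\to R_0$. The triples $(q,w,y)$ are bounded, so we can pass to a limit. This gives a smooth $\Psi\ge R_0-G$ with
$$\Psi(z)\le D((1,0,0),z)=\log\frac{1+\kappa}{1+\kappa/2}=R_0-G(z).$$
For small $u$ of either sign, it follows that
$$\Psi\big(\tfrac34,\tfrac14+u,\tfrac14-u\big)-\Psi(z)\ge\log\frac{1+\kappa/2}{1+\kappa/2-\kappa|u|}\ge\frac{\kappa|u|}2.$$
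This contradicts differentiability at $u=0$. ∎

*Proof of the lower bound in (c).* Fix $0<2t<\Delta<1$ and let $\epsilon\to0$. Take
$$K-1=\lfloor(1-\sqrt\kappa)/\kappa\rfloor,\qquad\mu=(\Delta,\kappa,\dots,\kappa).$$

*Step 1: the rec model.* Choose $w_1=\sqrt\kappa$ and equal weights $w_b\ge\kappa$. Uniformly in $z_1$ and $z_b$,
$$\mathrm{kl}(\kappa,z_b)\ge z_b-o(1),\qquad\log(1+\kappa(z_1-z_b)_+)\ge\kappa(z_1-z_b)-\kappa^2.$$
By Pinsker's inequality, the objective of (2) divided by $\kappa$ is at least
$$2(\Delta-z_1)^2/\sqrt\kappa+z_1-o(1)\ge\Delta-o(1).$$
Thus $1/T^\star\ge\kappa(\Delta-o(1))$.

*Step 2: the stop model.* Let $0<R<1/T_{\rm stop}$ and $t'=\Delta-t$. Apply Lemma 4 at $z=(t',t,\dots,t)$. Then
$$\Psi(z)\le D(\mu,z)\le(e^\epsilon-1)\|\mu-z\|_\infty=\kappa(2t+o(1)).$$
Raising any one coordinate $b\ne1$ of $z$ to $t'$ makes $G$ vanish. Hence
$$R\le\Psi(z)+w_b\big[\mathrm{kl}(y_b,t')-\mathrm{kl}(y_b,t)\big].$$
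The bracket is affine in $y_b$. It is at most $\mathrm{kl}(t,t')+B|y_b-t|$, where $B$ depends only on $t$ and $t'$. Pinsker's and Jensen's inequalities give $\sum_{b\ne1}w_b|y_b-t|\le\sqrt{\Psi(z)/2}=o(1)$. Averaging over the $K-1\sim1/\kappa$ choices of $b$ yields
$$1/T_{\rm stop}\le\kappa\big(2t+\mathrm{kl}(t,\Delta-t)+o(1)\big).$$

*Step 3: the choice of $t$ and $\Delta$.* The lower limit of the worst-case ratio is at least $\Delta/(2t+\mathrm{kl}(t,\Delta-t))$. Put $t=s\Delta$ and let $\Delta\to0$. This quantity tends to $(1-s\log\frac{1-s}s)^{-1}$, which equals $1/(1-\omega)$ at $s=\omega/(1+\omega)$. ∎

### 4.2 A Shrinkage Approach: the Soft-Test Algorithm

We merge the $K-1$ statistics by a soft minimum. One user then acts through a geometric mean of the pairwise likelihood ratios. Geometric means need not preserve safety, so we first shrink each function towards 1. For $\rho\in(0,1)$, put
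$$f_b^\rho=1+\rho(f_b-1),\qquad H_b=\frac{f_b^\rho}{1+\rho(c_b-1)}.$$
The function $f_b^\rho$ satisfies (3), and $\log f_b^\rho\ge\rho\log f_b$ by concavity.

**Lemma 10 (Safe geometric means).** *For every probability vector $(p_b)_{b\ne1}$, the function $H=\prod_bH_b^{p_b}$ is $\epsilon$-safe in each of the following cases.*

1. *$\rho=1-1/e$.*
2. *For some $s\in(0,1]$ we have $h_b(b,1)\ge1-s$ for all $b$, and $\bar\rho=(1+\kappa)\rho<1$ satisfies*
$$(1+\kappa)\Big(\bar\rho+\frac1s\log\frac1{1-\bar\rho s}\Big)\le2.\tag{4}$$

The proof is in Appendix C.

**Algorithm 2 (Soft-Test).** Fix $\epsilon_0<\epsilon$, and fix $\rho$ for which Lemma 10 applies at budget $\epsilon_0$.

1. Run Step 1 of Lazy-Test, computing $T^\star$, $w$ and $f_b$ at budget $\epsilon_0$.
2. Give independent arms $a_t\sim w$ to $n=\lceil\rho^{-1}T^\star(\hat\mu;\epsilon_0)(L+L^{9/10})\rceil$ users. With $\beta=2(\epsilon-\epsilon_0)/V^2$, compute
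$$S_b=\sum_t\log f_b^\rho(a_t,r_t),\qquad M=-\frac1\beta\log\sum_{b\ne1}e^{-\beta S_b}.$$
3. With probability $\phi(M-L)$, stop and recommend the leader. Otherwise, run the backup.

**Proposition 11.** *Soft-Test is $\delta$-correct and $\epsilon$-DP in the joint model. For all $\mu\in\mathcal M$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\le\frac{T^\star(\mu;\epsilon_0)}\rho.$$

*Proof.* Fix a batch user, and condition on the pilot and on the other batch users' arms. Let $p_b$ be proportional to $e^{-\beta S_b}$, computed without her. She adds to $M$ the amount
$$\xi(a,r)=-\frac1\beta\log\sum_bp_bf_b^\rho(a,r)^{-\beta}\in[-V,V].$$
Jensen's inequality and Hoeffding's lemma give
$$0\le\sum_bp_b\log f_b^\rho-\xi\le\beta V^2/2=\epsilon-\epsilon_0.$$
The sum $\sum_bp_b\log f_b^\rho$ differs from $\log H$ by a constant. By Lemmas 10 and 6, the decision to stop is $\epsilon$-DP in her row. The view depends on that row only through this decision. All other users are protected by Randomised Response. Appendix B proves the remaining claims. ∎

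*Proof of the upper bounds in Theorem 9.* By concavity of the logarithm, $W_b$ at budget $\epsilon_0$ is at least $\tanh(\epsilon_0/2)/\kappa$ times $W_b$ at budget $\epsilon$. We may therefore let $\epsilon_0\uparrow\epsilon$ in Proposition 11.

For (a), take $\rho=1-1/e$.

For (b) with $K=2$, there is only one test. Step 4 of Lazy-Test can be deleted, and Lemma 6 shows that the resulting strategy is jointly private.

For (c), take $s=1$, which is always allowed. The increasing function $\rho+\log\frac1{1-\rho}$ equals 2 at $\rho=1-\omega$. So each $\rho<1-\omega$ satisfies (4) for all small $\epsilon$, uniformly in $K$ and $\mu$.

For (d), run Soft-Test with uniform $w$ and with $1/\min_bW_b(\cdot,w)$ in place of $T^\star$. Its analysis is unchanged. Since $w_b(1-h_b(b,1))\le\theta_b\le\kappa$, we may take $s=K\kappa\to0$. Every $\rho<1$ then satisfies (4) for small $\epsilon$. The proof of Corollary 8 gives the limit. ∎

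*Discussion.* With one common allocation, Lemma 6 rules out any single competitor at rate $1/T^\star$ under joint DP. Theorem 9(b) shows that ruling out all competitors at once can be strictly slower. The usual reduction of BAI to its hardest pairwise test thus fails when the stopping time is public and the arms are hidden.

Still, publishing the stopping time and all other users' arms costs a factor of at most $e/(e-1)<1.59$. Revealing the protected user's own arm costs far more. With equal gaps, (1) and Theorem 9(d) give a factor of at least $K/2$ as $\epsilon\to0$.

## 5. Conclusion and Perspectives

A private recommendation needs exactly $(1+o(1))T^\star\log(1/\delta)$ samples. Publishing the stopping time is free with two arms, and its worst-case price in the high-privacy limit is $1/(1-\omega)$.

For $K\ge3$ and fixed $\epsilon$, we determine $T_{\rm stop}$ and $T_{\rm joint}$ only within the factor of Theorem 9(a), and we do not know whether they coincide. Our results are asymptotic in $\delta$ and concern Bernoulli rewards. Finite-confidence guarantees and other reward families remain open.

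## Appendix A. Proofs for the Lower Bounds

### A.1 Proof of Lemma 3

Let $E$ be an event of the private view. Fix a user $t$ and draw the other rows from any distribution. Let $g(x)$ be the probability of $E$ when row $t$ equals $x$. Then
$$g(x)=\mathbb P(E,\tau<t)+\sum_a\mathbb P(E,\tau\ge t,a_t=a).$$
The first term does not depend on $x$, and the $a$-th term of the sum depends only on $x_a$. So we can write $g=g_{\min}+\sum_a\alpha_a\ell_a$, with $\alpha_a\ge0$ and $\ell_a(x)\in\{x_a,1-x_a\}$.

Privacy gives $\sum_a\alpha_a\le(e^\epsilon-1)g_{\min}$. Hence $g$ is a nonnegative combination of the constant 1 and the functions $\mathrm{RR}(\ell_a)$. Since $D\ge0$, its affine extension satisfies
$$g(z)\le e^{D(z,\lambda)}g(\lambda).$$
Applying this to $E_n$, once for each of the first $n$ rows, proves part 2.

For part 1, let $\lambda\in\mathcal M$ have a best arm other than 1. Draw the first $n$ rows from $z$ and all later rows from $\lambda$. The event $E_n$ depends only on the first $n$ rows, so $\{\hat a=1\}$ has probability at least $\mathbb P_z(E_n)$ under this law. Replacing these $n$ rows one at a time gives
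$$\mathbb P_z(E_n)\le e^{nD(z,\lambda)}\mathbb P_\lambda(\hat a=1)\le\delta e^{nD(z,\lambda)}.$$
By continuity of $D$, the last bound holds for every $\lambda\in(0,1)^K$ with $\lambda_b\ge\lambda_1$ for some $b\ne1$.

If $z_b\ge z_1$, take $\lambda=z$. Otherwise, let
$$c=\mathrm{RR}(z_1)+\mathrm{RR}(1-z_b)=1+\kappa(z_1-z_b).$$
Define $u$ by $\mathrm{RR}(u)=\mathrm{RR}(z_1)/c$. Then $\mathrm{RR}(1-u)=\mathrm{RR}(1-z_b)/c$, so $u\in[z_b,z_1]$. Set $\lambda_1=\lambda_b=u$ and keep the other coordinates of $z$. This gives $D(z,\lambda)=\log c$. Minimise over $b$. ∎

### A.2 Proof of Lemma 4

Let $n=\lfloor\log(1/\delta)/R\rfloor$. By Markov's inequality and correctness, there is $\zeta>0$ such that $\mathbb P_\mu(E_n)\ge\zeta$ along a sequence $\delta\to0$. In either model,
$$\mathbb P_z(E_n)\ge\zeta e^{-nD(\mu,z)}.$$
This is immediate for $z=\mu$, and otherwise follows from Lemma 3(2).

If the strategy stops early, pad its history to length $n$ with pulls of arm 1. Partition $E_n$ according to the numbers of pulls and successes of each arm. There are at most $(n+1)^{2K}$ parts. Let $A$ be a part of largest $\mathbb P_z$-probability. Write $nw_a$ for its pull counts and $y_a$ for its empirical means, with $y_a=1/2$ if $w_a=0$.

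The likelihood ratio is constant on $A$. So for every $z'\in(0,1)^K$,
$$\mathbb P_{z'}(A)=e^{-n(q+\mathrm{KL}_w(y,z'))},\qquad q=-\tfrac1n\log\mathbb P_y(A)\ge0.$$
The choice of $A$ gives $q+\mathrm{KL}_w(y,z)\le D(\mu,z)+o(1)$. Lemma 3(1) and $\delta\le e^{-nR}$ give $q+\mathrm{KL}_w(y,z')\ge R-G(z')$.

The triples $(q,w,y)$ are bounded, and $\mathrm{KL}_w(y,z')$ is continuous in $(w,y)$. Any limit point has the required properties. ∎

## Appendix B. Correctness and Expected Sample Complexity

The $O(\cdot)$ terms below may depend on $K$, $\mu$, $\epsilon$, $\epsilon_0$ and $\rho$.

**The backup.** By Hoeffding's inequality, the probability that some empirical mean ever deviates by more than half the threshold is at most $\sum_k2K\delta/(16Kk^2)\le\delta/4$. Randomised Response preserves the order of the means, so the backup errs with probability at most $\delta/4$.

After $O(L)$ rounds, the threshold is below $\kappa\Delta_{\min}/2$. From then on, the probability of continuing past round $k$ is at most $2Ke^{-k\kappa^2\Delta_{\min}^2/8}$. Hence the backup stops almost surely, after $O(L)$ pulls in expectation.

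**Correctness.** For Lazy-Test, consider the version without Step 3. Let the true means be $\lambda$, and condition on a pilot whose leader, labelled 1, is not the best arm.

With probability at least $1-\delta/4$, all empirical means in Step 4 are within $\kappa/(2n)$ of their expectations. In that case $\lambda_C\ge\lambda_1-1/n$. The batch is independent of $C$. For such a $C$, the bound $\phi(s)\le e^s$ and (3) show that test $C$ passes with probability at most
$$e^{-L}\big(1+\kappa_C(\lambda_1-\lambda_C)\big)^n\le e\delta/8.$$
The total error is at most $\delta/4+e\delta/8+\delta/4<\delta$.

For Soft-Test with a wrong leader, let $b$ be the true best arm. Since $M\le S_b$, the leader is accepted with probability at most $e^{-L}\mathbb E[e^{S_b}]\le\delta/8$. Adding the error of the backup keeps the total below $\delta$.

**Sample complexity.** The pilot satisfies $\|\hat\mu-\mu\|_\infty\le L^{-1/5}$, except with probability at most $2Ke^{-2\kappa^2L^{1/10}}$. Work on this event, with $L$ large, so that $\hat\mu$ and $\mu$ have the same unique best arm.

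The points $z_1$ and $z_b$ of Section 3.2 lie between the two means, and $c_b\le2$. Hence all $|\log f_b|$, whether built for $\mu$ or for $\hat\mu$, are bounded by a constant $V_0$ depending only on $\mu$. Lemma 5, applied to the functions built for $\mu$, gives
$$1/T^\star(\hat\mu;\epsilon)\ge1/T^\star(\mu;\epsilon)-2V_0L^{-1/5}.$$
So the batch is run, and $n\le(1+o(1))T^\star(\mu;\epsilon)L$.

For the functions built for $\hat\mu$, we have $\mathbb E_{\mu,w}\log f_b\ge1/T^\star(\hat\mu;\epsilon)-2V_0L^{-1/5}$. Therefore
$$\mathbb E[S_b]\ge L+L^{9/10}-O(L^{4/5}).$$
By Hoeffding's inequality, all $S_b$ exceed $L+L^{9/10}/2$ except with probability $e^{-\Omega(L^{4/5})}$. When they do, all tests pass except with probability at most $e^{-\gamma L^{9/10}/2}$, where $\gamma\ge\epsilon/(2V_0)$.

On every outcome, $n=O(L^2)$, Step 4 takes $O(L^5)$ pulls, and the backup takes $O(L)$ pulls in expectation. The exceptional events thus contribute $o(1)$ to $\mathbb E_\mu[\tau]$. The pilot takes $O(\sqrt L)$ pulls, which completes the proof of Theorem 7.

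For Soft-Test, the same argument applies at budget $\epsilon_0$. It uses $\log f_b^\rho\ge\rho\log f_b$ and $M\ge\min_bS_b-(\log K)/\beta$, where $1/\beta=O(1)$. ∎

## Appendix C. Proof of Lemma 10

We have $H_b=1+\rho_b(h_b-1)$, where
$$\rho_b=\frac{\rho c_b}{1+\rho(c_b-1)}\le(1+\kappa)\rho.$$
Each $H_b$ is thus at most 1 at $(a,x_a^-)$ and at least 1 at $(a,x_a^+)$, and so is $H$. It remains to bound $\bar H(x^+)/\bar H(x^-)$.

**Case 1.** Hölder's and Jensen's inequalities give
$$\log\frac{\bar H(x^+)}{\bar H(x^-)}\le\sum_bp_b\Big[\log\bar H_b(x^+)-\sum_aw_a\log H_b(a,x_a^-)\Big].$$
We bound each bracket by $\epsilon$. Since $\kappa_b\ge c_b-1$,
$$\bar H_b(x^+)=\frac{1+\rho\kappa_b}{1+\rho(c_b-1)}\le\frac{1+\kappa_b}{c_b}.$$

As a function of $h_b\in[0,1]$, the quantity $-\log H_b$ is convex and vanishes at 1. At 0 it is at most $1+\log c_b$, because $1-\rho=1/e$. Therefore
$$-\sum_aw_a\log H_b(a,x_a^-)\le\sigma(1+\log c_b),\qquad\sigma=1-\bar h_b(x^-)=1-\frac{1-\kappa_b}{c_b}.$$
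The inequality $\kappa_b\ge c_b-1$ also gives $1/c_b\ge1-\sigma/2$. Using $k2^k\ge k+1$, we get
$$\sigma(1+\log c_b)\le\sigma+\sum_{k\ge1}\frac{\sigma^{k+1}}{k2^k}\le-\log(1-\sigma)=\log\frac{c_b}{1-\kappa_b}.$$
The bracket is thus at most $\log\frac{1+\kappa_b}{1-\kappa_b}\le\epsilon$.

**Case 2.** Put $\nu=\frac1s\log\frac1{1-\bar\rho s}\ge\bar\rho$. For $a\in\{1,b\}$, the construction gives
$$w_a\big(h_b(a,x_a^+)-h_b(a,x_a^-)\big)=\theta_b\le\kappa.$$

On arm 1, the intervals $[h_b(1,0),h_b(1,1)]$ contain 1 and are nested, because $z_1$ is the same decreasing function of $\theta$ for every $b$. Shrink the largest of them towards 1 by the factor $\bar\rho$. The resulting interval contains all the values $H_b(1,r)$, and hence their geometric means. So
$$w_1\big(H(1,1)-H(1,0)\big)\le\bar\rho\kappa.$$

On an arm $b\ne1$, we have $H=H_b^{p_b}$. Concavity of $v\mapsto v^{p_b}$ and convexity of $v\mapsto-\log(1-\bar\rho v)$ on $[0,s]$ give
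$$H(b,0)-1\le p_b\bar\rho\,\big(h_b(b,0)-1\big),$$
$$1-H(b,1)\le-p_b\log H_b(b,1)\le p_b\nu\,\big(1-h_b(b,1)\big).$$
Hence $w_b(H(b,0)-H(b,1))\le p_b\nu\kappa$.

Summing over the arms and using (4),
$$\bar H(x^+)-\bar H(x^-)\le\kappa(\bar\rho+\nu)\le\frac{2\kappa}{1+\kappa}=1-e^{-\epsilon}.$$
Since $\bar H(x^+)\ge1$, this implies $\bar H(x^-)\ge e^{-\epsilon}\bar H(x^+)$. ∎
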